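# Minimax database size for kernel CCA retrieval with smooth shared variables, attained by gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel canonical correlation analysis (CCA) is often used to find the mate of a query in a database of another modality. We determine how large that database can be after training on $m$ pairs. The two views are assumed to have bounded marginal densities in fixed dimensions $p,q$, and to share $r$ nondegenerate variables of bounded reproducing kernel norm, up to noise levels $\sigma_1,\dots,\sigma_r$. For Sobolev kernels of orders $s_1>p/2+1$ and $s_2>q/2+1$, the minimax database size over all learned scores has exact order $\prod_j(\sigma_j+m^{-\beta})^{-1}$, where $\beta=\min\{s_1/p,s_2/q\}$. For Gaussian kernels of fixed widths, with $p\ne q$ and no noise, the minimax error jumps from 0 to 1 when the database size $N$ crosses $\log N\sim\frac{r}{2d}(d!\,m)^{1/d}\log m$, where $d=\max\{p,q\}$. Both limits are attained by gradient descent on a linear system from a random starting point. The method needs no penalty, no stopping time and no knowledge of the noise levels. Without noise, its limit is a completely over-fitted solution of kernel CCA, and this solution attains the same limits.

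*Keywords:* Kernel CCA; Gradient descent; Cross-modal retrieval; Minimax lower bound; Over-fitting

## 1. Introduction

Searching one kind of data with a query of another kind is a standard application of kernel CCA [1,2]. Examples are cross-language document retrieval [29] and image retrieval from text [13]. Let $\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a law $\rho$ on $\mathcal X\times\mathcal Y$, and let $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y}$ be reproducing kernel Hilbert spaces (RKHSs). Kernel CCA solves

$$\max_{f\in\mathcal H_{\mathcal X},\,g\in\mathcal H_{\mathcal Y}}\frac{\widehat{\mathrm{Cov}}[f(x),g(y)]}{\widehat{\mathrm{Var}}[f(x)]^{1/2}\,\widehat{\mathrm{Var}}[g(y)]^{1/2}},\tag{1.1}$$

usually with a penalty in the denominator. The solutions are then turned into a score $\mathsf s(x,y)$ that ranks the database.

To test a score, draw a new pair $(X,Y)\sim\rho$ and hide $Y$ among independent items $Y_2,\dots,Y_N$ with the same marginal law. The retrieval error is

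$$\mathrm{err}(\mathsf s,\rho,N)=\mathbb P\{\mathsf s(X,Y_i)\ge \mathsf s(X,Y)\text{ for some }2\le i\le N\}.\tag{1.2}$$

The probability includes the training sample. By a *method* we mean any measurable, possibly randomized, map from training samples to scores.

Cai, Tang and Wang [5], building on [7], treated kernel CCA through linear systems and solved a penalized version by gradient descent. They analysed its stability and tested it on image retrieval. They also stressed two difficulties. The regularization parameter is hard to choose, and without regularization the Gaussian kernel makes all sample canonical correlations equal to one. Behind their experiments lies a basic question: *how large a database can be searched after seeing $m$ pairs, and can kernel CCA reach this size?*

The theory of kernel CCA has addressed a different question, the estimation of canonical functions. Fukumizu et al. [12] proved consistency for a compact normalized cross-covariance operator, and rates were studied in [4,10]. Large databases require nearly deterministic dependence, and compactness is lost in the deterministic limit. Views with an exactly shared variable are studied in [18,30]; see also the spectral method of [8]. These works do not bound (1.2). In the theory of contrastive learning, the main bounds of [22] assume a bounded density ratio between $\rho$ and the product of its marginals. Under this assumption every score succeeds with probability $O(1/N)$. The role of the embedding dimension is examined in [17,31], and empirical scaling laws appear in [11]. For a known memoryless source, the searchable size is governed by the mutual information [32]. We know of no earlier determination of this size for an unknown law in a nonparametric class.

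The contributions of this paper are as follows.

- We give a retrieval rule based on gradient descent for the linear system $f(x_i)=g(y_i)$. We bound its error for views that share smooth variables, with an arbitrary bounded kernel on the query side (Theorem 1).
- For Sobolev kernels, the rule attains the minimax database size up to a constant factor, simultaneously for all noise levels (Theorem 2).
- For Gaussian kernels and views of different dimensions, it attains a sharp threshold, whose constant we identify (Theorem 3).
- When there is no noise, these guarantees also hold for nearest neighbour search with the limit of the iteration, which is an unregularized maximizer of (1.1).

Several ingredients have antecedents. Relaxing a homogeneous system from random vectors underlies algebraic distances on graphs [6], and residuals of fitted random functions serve as novelty scores in [3]. We use the spectral filter view of gradient descent [33] and the telescoping of log-determinants [25]. The resolutions that appear below are familiar from noiseless approximation of a single function [15,21,23]. In our problem no value of the shared variable is observed, and the zero function fits the data perfectly.

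Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Preliminaries and the gradient descent retrieval algorithm

### 2.1. Preliminaries

The kernels $k_{\mathcal X},k_{\mathcal Y}$ are measurable and bounded by one, with separable RKHSs, feature maps $\phi_x,\phi_y$ and Gram matrices $K_x,K_y$. Put $\mathcal H=\mathcal H_{\mathcal X}\oplus\mathcal H_{\mathcal Y}$. For $h=(f,g)\in\mathcal H$ write

$$h(x,y)=f(x)-g(y)=\langle h,\xi(x,y)\rangle,\qquad \xi(x,y)=(\phi_x(x),-\phi_y(y)).$$

Let $\xi_i=\xi(x_i,y_i)$, $\xi=\xi(X,Y)$ and $\hat B=m^{-1}\sum_i\xi_i\otimes\xi_i$. Then $0\preceq\hat B\preceq2I$. The effective dimension is

$$\mathcal N(\varepsilon)=\operatorname{tr}\Gamma(\Gamma+\varepsilon I)^{-1},\qquad \Gamma=\mathbb E[\phi_x(X)\otimes\phi_x(X)]\oplus\mathbb E[\phi_y(Y)\otimes\phi_y(Y)].$$

The query space $\mathcal X$ is arbitrary. We assume throughout that $\mathcal Y=[-1,1]^q\times\mathcal V$, where $\mathcal V$ is a compact metric space, possibly a single point. We also assume that $\phi_y(z,v)$ has partial derivatives in $z$ which are norm continuous on $\mathcal Y$. The coordinates $Y=(Z,V)$ are used only in the analysis.

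**Definition 1.** Let $1\le r\le q$, $\sigma\in[0,1]^r$ and $R\ge1$. The class $\mathcal P(\sigma,R)$ consists of the laws $\rho$ for which:

1. the conditional density of $Z$ given $V$ is at most $R$;
2. there are $h_j^*=(f_j^*,g_j^*)\in\mathcal H$, $1\le j\le r$, with $\|h_j^*\|\le R$ and $\mathbb E(f_j^*(X)-g_j^*(Y))^2\le\sigma_j^2$;
3. the least singular value of the $r\times q$ matrix $\partial_zg^*(Y)$ is at least $1/R$ almost surely, where $g^*=(g_1^*,\dots,g_r^*)$.

Thus the views share $r$ unknown, functionally independent quantities. Each view may also contain private variables. No independence between the shared variables, the private variables and the noise is required.

### 2.2. Over-fitted kernel CCA as a linear system

Consider the homogeneous system

$$f(x_i)=g(y_i),\qquad i=1,\dots,m.\tag{2.1}$$

Every solution that is not constant on the sample has empirical correlation one, and so maximizes (1.1). Gradient descent on $\frac1{2m}\sum_i(f(x_i)-g(y_i))^2$ with step size $1/2$ reads

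$$h^{t+1}=(I-\hat B/2)h^t.\tag{2.2}$$

In dual variables, $f^t=f^0-\sum_i\alpha_i^t\phi_x(x_i)$ and $g^t=g^0+\sum_i\alpha_i^t\phi_y(y_i)$, where

$$\alpha^0=0,\qquad\alpha^{t+1}=\alpha^t+\frac1{2m}\Big[(h^0(x_i,y_i))_{i=1}^m-(K_x+K_y)\alpha^t\Big].$$

The iterates converge to the solution $h^\infty=Q_\infty h^0$ of (2.1), where $Q_\infty$ is the orthogonal projection onto $\ker\hat B$.

### 2.3. The algorithm

Fix an injective covariance operator $\Sigma$ on $\mathcal H$ with trace one, not depending on $m$. For example, take the covariance of $\sum_{n\ge1}2^{-n/2}\gamma_ne_n$, where the $\gamma_n$ are independent standard normal variables and the unit vectors $e_n$ have dense span.

**Algorithm 1.** The inputs are the sample, an integer $l\ge r$ (one may always take $l=q$) and a level $\kappa\ge1$.

1. Draw $h_1^0,\dots,h_l^0$ from $N(0,\Sigma)$, independently of each other and of the data. Run (2.2) from each of them.
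2. For a query $x$ and an item $y$, accumulate the discrepancy
$$\mathcal E_T(x,y)=\sum_{t=0}^{T-1}\sum_{a=1}^l\big(f_a^t(x)-g_a^t(y)\big)^2.$$
3. Rank the items by their survival time $\tau_\kappa(x,y)=\sup\{T\ge0:\mathcal E_T(x,y)\le\kappa\}\in[0,\infty]$.

An item is discarded when its accumulated discrepancy exceeds $\kappa$, and the last survivor is returned. We also study nearest neighbour search with the over-fitted limits, whose score is

$$\mathsf s_\infty(x,y)=-\sum_{a=1}^l\big(f_a^\infty(x)-g_a^\infty(y)\big)^2.$$

The idea is that the training losses of (2.2) have a bounded sum, so a true mate accumulates little discrepancy. A variable shared up to noise $\sigma_j$ persists for about $\sigma_j^{-2}$ steps, and during this time it penalizes false mates at a steady rate.

## 3. Theoretical analysis

The first result holds for all kernels of Section 2.1.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. For every $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta,R,r,\Sigma$ and $\phi_y$, such that for all $\sigma$, all $\rho\in\mathcal P(\sigma,R)$, all $\kappa\ge1$ and all integers $m,N,T\ge1$,*

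$$\mathrm{err}(\tau_\kappa,\rho,N)\le\eta+C_0\left(\sqrt{\frac l\kappa}+\sqrt{\frac{\mathcal N(1/T)}m}\right)+C_\eta\,\kappa^{r/2}N\prod_{j=1}^r\big(\sigma_j+T^{-1/2}\big).\tag{3.1}$$

*If $\sigma=0$, the same bound holds for $\mathrm{err}(\mathsf s_\infty,\rho,N)$.*

Neither score depends on $T$, so (3.1) may be minimized over $T$ at no cost.

In the next two theorems $\mathcal X=[-1,1]^p$, $\mathcal Y=[-1,1]^q$ and $r\le\min\{p,q\}$. Let $\mathcal P_0(\sigma,R)$ be the set of laws in $\mathcal P(\sigma,R)$ under which $X$ also has a density bounded by $R$. The kernels, $r,l,\Sigma$ and $R$ are fixed, and constants may depend on them. We take $R\ge R_0$, where $R_0$ depends only on the kernels and $r$.

**Theorem 2.** *Suppose that $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$ are norm equivalent to the Sobolev spaces $H^{s_1}$ and $H^{s_2}$, as for Matérn kernels, with $s_1>p/2+1$ and $s_2>q/2+1$. Put*

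$$\beta=\min\Big\{\frac{s_1}p,\frac{s_2}q\Big\},\qquad N^*=\prod_{j=1}^r\frac1{\sigma_j+m^{-\beta}}.$$

*For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds for all $m$ and all $\sigma\in[0,1]^r$.*

*(a) If $N\le cN^*$ and $\kappa=16C_0^2l/\eta^2$, then $\mathrm{err}(\tau_\kappa,\rho,N)\le\eta$ for every $\rho\in\mathcal P_0(\sigma,R)$. When $\sigma=0$, the same is true of $\mathsf s_\infty$.*

*(b) If $N\ge CN^*$, every method has error at least $1-\eta$ for some $\rho\in\mathcal P_0(\sigma,R)$.*

Without noise, a database of size $N$ therefore needs exactly of order $N^{1/(\beta r)}$ training pairs. This is sublinear in $N$ whenever $r\ge2$. The level $\kappa$ depends only on $l$ and the desired error.

For the Gaussian kernel, the example used in [5] to illustrate over-fitting, the searchable size grows faster than every power of $m$ when there is no noise.

**Theorem 3.** *Suppose that both kernels are Gaussian with fixed widths. Let $\sigma$ and $N$ depend on $m$, put $d=\max\{p,q\}$, and define*

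$$L_m=\frac{(d!\,m)^{1/d}\log m}{2d},\qquad I_m=\sum_{j=1}^r\min\Big\{\log\frac1{\sigma_j},\,L_m\Big\}.$$

*Fix $\epsilon>0$ and let $m\to\infty$.*

*(a) If $p\ne q$, $\log N\le I_m-\epsilon L_m$ and $\kappa=\exp(m^{1/d}\sqrt{\log m})$, then*
$$\sup_{\rho\in\mathcal P_0(\sigma,R)}\mathrm{err}(\tau_\kappa,\rho,N)\to0.$$
*When $\sigma=0$, the same is true of $\mathsf s_\infty$.*

*(b) If $\log N\ge I_m+\epsilon L_m$, then*
$$\inf_{\rm methods}\ \sup_{\rho\in\mathcal P_0(\sigma,R)}\mathrm{err}(\mathsf s,\rho,N)\to1.$$

For $\sigma=0$ and $p\ne q$, the threshold is $\log N\sim rL_m$. It does not depend on the kernel widths or on $R$.

## 4. Proof of the results

Constants $C$ may change from line to line. Fix $T$, order the noise levels so that $\sigma_1\le\dots\le\sigma_r$, and put

$$t_j=\min\{T,\lfloor\sigma_j^{-2}\rfloor\},\qquad S=\sum_{a=1}^l\|h_a^0\|^2.$$

Then $t_1\ge\dots\ge t_r\ge1$, $t_j^{-1/2}\le\sqrt2(\sigma_j+T^{-1/2})$ and $\mathbb ES=l$.

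We treat both scores together. For $\tau_\kappa$, set

$$M=\sum_{t<T}\sum_ah_a^t\otimes h_a^t,\qquad Q_j=\frac1{t_j}\sum_{t<t_j}(I-\hat B/2)^t.$$

For $\mathsf s_\infty$, where $\sigma=0$, set $M=T\sum_ah_a^\infty\otimes h_a^\infty$ and $Q_j=Q_\infty$. Since $\lambda\sum_{t<T}(1-\lambda/2)^{2t}\le2$ for $\lambda\in[0,2]$, in both cases

$$\operatorname{tr}(M\hat B)\le2S,\qquad\operatorname{tr}M\le TS.\tag{4.1}$$

Let $\bar g_j$ be the second component of $Q_jh_j^0$, and let $\bar g=(\bar g_1,\dots,\bar g_r)$.

### 4.1. The true mate survives

**Lemma 1.** *For an absolute constant $C_0\ge1$,*
$$\mathbb P\{\langle\xi,M\xi\rangle>\kappa\}\le C_0\big(\sqrt{l/\kappa}+\sqrt{\mathcal N(1/T)/m}\big).$$

**Proof.** Write $\mathcal N=\mathcal N(1/T)$. We may assume $\mathcal N\le m$ and $l\le\kappa$. Let $\Pi$ be the spectral projection of $\Gamma$ for the eigenvalues above $1/T$. Its rank $n$ is at most $2\mathcal N$, and the remaining eigenvalues sum to at most $2\mathcal N/T$. Put $\xi'=\Pi\xi$ and $\xi''=\xi-\xi'$. Since $\mathbb E\,\xi\otimes\xi\preceq2\Gamma$,

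$$\mathbb E\langle h,\xi''\rangle^2\le2\|h\|^2/T,\qquad\mathbb E\|\xi''\|^2\le4\mathcal N/T.$$

Let $P$ and $P_m$ denote integration with respect to $\rho$ and the empirical law. Define

$$\Delta_1=\sup_{h,\,u>0}(P-P_m)\{|\langle h,\xi'\rangle|>u\},\qquad\Delta_2=\sup_{\|h\|\le1}(P_m-P)|\langle h,\xi''\rangle|.$$

The sets in $\Delta_1$ are disjoint unions of two half-spaces in dimension $n$. For a class of VC dimension $v$, the expected uniform deviation is at most $C\sqrt{v/m}$ [28, Section 8.3]. Hence $\mathbb E\Delta_1\le C\sqrt{\mathcal N/m}$; note that $\Delta_1=0$ if $n=0$. Symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\Delta_2^2\le16\,\mathbb E\|\xi''\|^2/m\le64/T.$$

For all $h$ and $u>0$, Markov's inequality yields

$$\begin{aligned}P\{|\langle h,\xi\rangle|>3u\}&\le P_m\{|\langle h,\xi'\rangle|>2u\}+\Delta_1+u^{-1}P|\langle h,\xi''\rangle|\\&\le P_m\{|\langle h,\xi\rangle|>u\}+\Delta_1+u^{-1}(P_m+P)|\langle h,\xi''\rangle|\\&\le u^{-2}\langle h,\hat Bh\rangle+\Delta_1+u^{-1}\big(2\sqrt{2/T}+\Delta_2\big)\|h\|.\end{aligned}$$

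Take $u=\sqrt\kappa/5$ and average over $h\sim N(0,M)$, with the sample and $M$ fixed. If $\langle\xi,M\xi\rangle>\kappa$, then $|\langle h,\xi\rangle|>3u$ with probability at least $1/2$. By (4.1),

$$\tfrac12P\{\langle\xi,M\xi\rangle>\kappa\}\le50S/\kappa+\Delta_1+5\big(2\sqrt2+\sqrt T\Delta_2\big)\sqrt{S/\kappa}.$$

Take expectations and apply the Cauchy–Schwarz inequality. ∎

### 4.2. False mates are eliminated

Call $(g,y)\in\mathcal H_{\mathcal Y}^r\times\mathcal Y$ *$b$-regular* if $\sum_j\|g_j\|^2\le b^{-2}$ and the least singular value of $\partial_zg(y)$ is at least $b$. The next lemma shows that the averaged iterates do not collapse, although no variance constraint is imposed.

**Lemma 2.** *For every $\eta\in(0,1)$ there is $b>0$, depending only on $\eta,R,r,\Sigma,\phi_y$, such that $(\bar g,Y)$ is $b$-regular with probability at least $1-\eta$.*

**Proof.** Put $\eta'=\eta/(r+2)$. For a unit vector $e\in\mathbb R^q$ let $\zeta(y,e)=(0,\partial_e\phi_y(y))$, so that $\langle h,\zeta(y,e)\rangle=\partial_eg(y)$. These vectors form a compact set $\mathcal Z\subset\mathcal H$. Let $\zeta_0>0$ bound their norms.

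Since $t_i\sigma_i^2\le1$, Markov's inequality shows that, with probability at least $1-\eta'$,

$$\sum_{i=1}^rt_i\langle h_i^*,\hat Bh_i^*\rangle\le r/\eta'.$$

Fix such a sample, and fix a point $Y=y$ satisfying condition 3 of Definition 1. Let $U_j\subset\mathbb R^q$ be the $j$-dimensional span of $\nabla_zg_1^*(y),\dots,\nabla_zg_j^*(y)$. For a unit vector $e\in U_j$ and $\zeta=\zeta(y,e)$, condition 3 gives

$$\sum_{i\le j}\langle h_i^*,\zeta\rangle^2\ge R^{-2}.$$

We claim that, for $i\le j$,

$$\langle h_i^*,\zeta\rangle^2\le\big(R^2+t_i\langle h_i^*,\hat Bh_i^*\rangle\big)\langle\zeta,Q_j\zeta\rangle.$$

For $\mathsf s_\infty$ this holds because $h_i^*\in\ker\hat B$ almost surely. For $\tau_\kappa$, use

$$\frac{1-(1-x)^t}{tx}\ge\frac{1-e^{-tx}}{tx}\ge\frac1{1+tx},\qquad0<x\le1.$$

It gives $Q_j\succeq(I+t_j\hat B)^{-1}$. The claim then follows from the Cauchy–Schwarz inequality and $t_j\le t_i$. Summing over $i\le j$, we obtain

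$$\langle\zeta,Q_j\zeta\rangle\ge a:=\big[rR^2(R^2+1/\eta')\big]^{-1}.$$

The range of $\Sigma^{1/2}$ is dense and $\mathcal Z$ is compact. Hence there is $A<\infty$ such that every $\zeta\in\mathcal Z$ is within $a/(2\zeta_0)$ of some $\Sigma^{1/2}w$ with $\|w\|\le A$. Since $\|Q_j\|\le1$,

$$a/2\le\langle\Sigma^{1/2}w,Q_j\zeta\rangle\le A\|\Sigma^{1/2}Q_j\zeta\|.\tag{4.2}$$

Now condition also on $h_1^0,\dots,h_{j-1}^0$. Choose a unit vector $e\in U_j$ orthogonal to $\nabla_z\bar g_1(y),\dots,\nabla_z\bar g_{j-1}(y)$. By (4.2), the variable $\partial_e\bar g_j(y)=\langle h_j^0,Q_j\zeta\rangle$ is centered normal with standard deviation at least $a/(2A)$. So, except with probability $\eta'$, the $j$th row of $\partial_z\bar g(y)$ is at distance at least $a\eta'/(2A)$ from the span of the earlier rows.

The product of these $r$ distances equals the product of the singular values. Except with probability $\eta'$, we also have $\sum_{j\le r}\|\bar g_j\|^2\le\sum_{j\le r}\|h_j^0\|^2\le r/\eta'$. This bounds the largest singular value by $\zeta_0\sqrt{r/\eta'}$, and therefore bounds the least one from below. The exceptional probabilities sum to $(r+2)\eta'=\eta$. ∎

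**Lemma 3.** *For every $b>0$ there is $C$, depending only on $b,R,r,\phi_y$, such that for every fixed $g\in\mathcal H_{\mathcal Y}^r$ and every Borel set $E\subset\mathbb R^r$,*

$$\mathbb P\{(g,Y)\text{ is }b\text{-regular},\ g(Y)\in E\}\le C\operatorname{vol}(E).$$

**Proof.** We may assume $\sum_j\|g_j\|^2\le b^{-2}$. The derivatives of $\phi_y$ are uniformly continuous. So $[-1,1]^q$ has a finite partition into subcubes, independent of $g$ and $v$, on each of which $\partial_zg(\cdot,v)$ varies by at most $b/2$ in operator norm.

Fix $v$ and a subcube containing a point $z_0$ for which $(g,(z_0,v))$ is $b$-regular. Slice the subcube by translates of the row space of $\partial_zg(z_0,v)$. Each slice is convex, and on it

$$|g(z,v)-g(z',v)|\ge(b/2)|z-z'|.$$

The preimage of $E$ in a slice thus has $r$-dimensional volume at most $(2/b)^r\operatorname{vol}(E)$. Integrate over the slices, sum over the subcubes and use condition 1 of Definition 1. ∎

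**Proof of Theorem 1.** Suppose that $\langle\xi,M\xi\rangle\le\kappa$ and that $Y_i$ scores at least as well as $Y$. For either score, this implies $\langle\xi(X,Y_i),M\xi(X,Y_i)\rangle\le\kappa$. Hence

$$\|M^{1/2}(\xi(X,Y)-\xi(X,Y_i))\|\le2\sqrt\kappa.$$

The query cancels in this difference. The definition of $M$ and the Cauchy–Schwarz inequality now give

$$|\bar g_j(Y)-\bar g_j(Y_i)|\le2\sqrt{\kappa/t_j},\qquad j=1,\dots,r.$$

The item $Y$ is independent of $(\bar g,Y_i)$. Condition on the latter and apply Lemma 3 to this box, with $b$ from Lemma 2. A union bound over $i$ gives

$$\mathrm{err}\le\mathbb P\{\langle\xi,M\xi\rangle>\kappa\}+\eta+C_\eta\kappa^{r/2}N\prod_j(\sigma_j+T^{-1/2}).\tag{4.3}$$

Lemma 1 completes the proof. ∎

**Remark 1.** If $\sigma=0$ and $m\ge2$, each $h_a^\infty$ almost surely maximizes (1.1). Indeed, $g^*(Y)$ has a density by Lemma 3, so the functional $h\mapsto g(y_1)-g(y_2)$ is nonzero at $h_1^*\in\ker\hat B$. Since $\Sigma$ is injective, it is almost surely nonzero at $Q_\infty h_a^0$. Thus $h_a^\infty$ solves (2.1) and is not constant on the sample.

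**Proof of Theorem 2(a).** The space $H^{s_2}$ embeds in $C^{1,\gamma}$ for some $\gamma>0$, so $\phi_y$ has norm continuous derivatives. The embedding $H^s([-1,1]^n)\to L^2$ has singular values $O(j^{-s/n})$ [9]. Since both marginal densities are bounded, $\mathcal N(1/T)\le CT^{1/(2\beta)}$.

Apply Theorem 1 with $\eta/4$ in place of $\eta$ and with $T=\lfloor c'm^{2\beta}\rfloor$. Choose $c'$ so small that $C_0\sqrt{\mathcal N(1/T)/m}\le\eta/4$. We also have $C_0\sqrt{l/\kappa}=\eta/4$. The last term of (3.1) is at most $C'N/N^*$, with $C'$ depending on $\eta$, and this is at most $\eta/4$ when $c$ is small. For the finitely many $m$ with $T=0$, decrease $c$ so that $cN^*<1$. ∎

### 4.3. The sharp upper bound for Gaussian kernels

Lemma 1 needs $\mathcal N(1/T)$ to be a small fraction of $m$, which would lose the constant in Theorem 3. We replace it by a determinant estimate.

On the cube, the RKHS of $\exp(-|w-w'|^2/2\omega^2)$ has the orthonormal basis [26]

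$$\varphi_\alpha(w)=\sqrt{c_\alpha}\,w^\alpha e^{-|w|^2/2\omega^2},\qquad c_\alpha=\frac1{\omega^{2|\alpha|}\alpha!},$$

indexed by multi-indices $\alpha$. By the multinomial theorem,

$$C^{-|\alpha|}/|\alpha|!\le c_\alpha\le C^{|\alpha|}/|\alpha|!.\tag{4.4}$$

For a polynomial $P$, let $\|P\|_*$ be its maximum modulus on the complex unit polydisc. It bounds $|P|$ on the cube, and it bounds every coefficient by Cauchy's estimate. The following is a variant of Mahler's inequalities [19].

**Lemma 4.** *Let $P\ne0$ have degree at most $D$, and let $W$ have density at most $R$ on $[-1,1]^d$. Then the nonnegative variable $\log(\|P\|_*/|P(W)|)$ has mean at most $3d\,2^dRD$.*

**Proof.** Let $U$ be uniform on $[-1,1]$. For every $z\in\mathbb C$,

$$\log(1+|z|)\le\mathbb E\log|U-z|+3.$$

For $|z|\le2$ this follows from $\mathbb E\log|U-z|\ge-1$. For $|z|>2$ it follows from $1+|z|\le3|U-z|$.

Factoring a polynomial in one variable gives $\log|P(x)|\le\mathbb E\log|P(U)|+3D$ for all complex $|x|\le1$. Applying this to one variable at a time gives

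$$\log\|P\|_*\le\mathbb E\log|P(U_1,\dots,U_d)|+3dD$$

for independent uniform $U_i$. Finally, the law of $W$ is at most $2^dR$ times the uniform law. ∎

**Lemma 5.** *In the setting of Theorem 3, let $p\ne q$ and fix $\theta\in(0,1)$. Take $D=\lfloor\theta(d!\,m)^{1/d}\rfloor$ and $T=D!$. For all large $m$, uniformly over $\sigma$ and $\rho\in\mathcal P_0(\sigma,R)$,*

$$\mathbb E\log(1+\langle\xi,M\xi\rangle)\le C_\theta\,m^{1/d}.$$

**Proof.** Let $n=\binom{D+d}d$, so that $n/m\to\theta^d<1$. Define

$$A_i=I+T\sum_{j\le i}\xi_j\otimes\xi_j,\qquad\Lambda_i=\mathbb E\log\det A_i.$$

The increments $\Lambda_{i+1}-\Lambda_i=\mathbb E\log(1+T\langle\xi,A_i^{-1}\xi\rangle)$ are nonincreasing in $i$. Therefore

$$\mathbb E\log(1+T\langle\xi,A_m^{-1}\xi\rangle)\le\frac{\Lambda_m-\Lambda_n}{m-n}.\tag{4.5}$$

Let $w_1,w_2,\dots$ be the sample points of the view of dimension $d$. Put $\Lambda^*=\sum_{|\alpha|\le D}\log(Tc_\alpha)$, with the sum taken over the basis of that view. We show that $\Lambda_m\le\Lambda^*+CmD$ and $\Lambda_n\ge\Lambda^*-CmD$.

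*Upper estimate.* Hadamard's inequality, in the union of the bases of both views, gives $\log\det A_m\le\sum\log(1+mTc_\alpha)$. We split the sum into four parts and use (4.4).

- In the larger view with $|\alpha|\le D$, we have $Tc_\alpha\ge C^{-D}$. Each term is at most $\log(Tc_\alpha)+CD$, for a total of at most $\Lambda^*+CmD$.
- In the smaller view with $|\alpha|\le D$, there are $O(D^{d-1})$ terms of size $O(D\log D)$. Their total is $O(m\log D)$. This is the only use of $p\ne q$.
- In either view with $D<|\alpha|\le2D$, there are $O(m)$ terms of size $O(D)$.
- The remaining terms sum to at most $mD!\sum_{j>2D}C^j/j!=o(1)$.

*Lower estimate.* Let $\Phi$ be the $n\times n$ matrix $(\varphi_\alpha(w_i))_{i\le n,|\alpha|\le D}$. The Gram matrix of $\xi_1,\dots,\xi_n$ dominates $\Phi\Phi^{\mathsf T}$. By Sylvester's determinant identity,

$$\log\det A_n\ge\log\det(T\Phi\Phi^{\mathsf T})\ge\Lambda^*-Cn+2\log|\det(w_i^\alpha)|.$$

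Order the monomials arbitrarily. Let $V_i$ be the $i$th leading principal minor of $(w_i^\alpha)$, with $V_0=1$. Expansion along the last row gives $V_i/V_{i-1}=P_i(w_i)$. Here $P_i$ depends only on $w_1,\dots,w_{i-1}$, has degree at most $D$, and has one coefficient equal to one. By induction, all the minors are almost surely nonzero. Since $\|P_i\|_*\ge1$, Lemma 4 gives $\mathbb E\log|P_i(w_i)|\ge-CD$. Summing over $i$ proves the lower estimate.

The right side of (4.5) is thus at most $C_\theta D$. Finally, $A_m=I+Tm\hat B$, so the Cauchy–Schwarz inequality and (4.1) give

$$\langle\xi,M\xi\rangle\le\operatorname{tr}(MA_m)\langle\xi,A_m^{-1}\xi\rangle\le3mS\cdot T\langle\xi,A_m^{-1}\xi\rangle.$$

The lemma follows from $1+ab\le(1+a)(1+b)$ and $\mathbb E\log(1+3mS)\le\log(1+3ml)$. ∎

**Proof of Theorem 3(a).** Choose $\theta$ with $r(1-\theta)<\epsilon$, and take $T$ as in Lemma 5. By Markov's inequality, the first term of (4.3) is $O(1/\sqrt{\log m})$. Stirling's formula gives $\frac12\log T=(\theta+o(1))L_m$, while $\log\kappa=o(L_m)$. The logarithm of the last term of (4.3) is therefore at most

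$$\log N-I_m+\big(r(1-\theta)+o(1)\big)L_m\longrightarrow-\infty.$$

Since $\eta$ is arbitrary, the error tends to zero uniformly over the class. ∎

### 4.4. Lower bounds

We work in the setting of Theorem 2 or Theorem 3. Designate either view as the *hard* view, and denote its dimension by $d$. Let $u_1$ be a centered Gaussian element of a finite-dimensional subspace of its RKHS. For given points $W_1,\dots,W_m$, let

$$v(w)=\operatorname{Var}\big(u_1(w)\mid u_1(W_1),\dots,u_1(W_m)\big).$$

**Lemma 6.** *There are constants $c_1,R_0,C>0$, depending only on the kernels and $r$, and for each $\eta\in(0,1)$ a law $\mu$ on $[-1,1]^d$ with density at most $2^r$, for which the following holds. Suppose that $\mathbb E\|u_1\|^2\le c_1$, $\delta>0$ and $R\ge R_0$. Then for every method there is $\rho\in\mathcal P_0(\sigma,R)$ with*

$$1-\mathrm{err}(\mathsf s,\rho,N)\le2\eta+2\,\mathbb P\{v(W)<\delta^2\}+\frac C{\eta N}\prod_{j=1}^r\frac1{\sigma_j+\delta},$$

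*where $W,W_1,\dots,W_m$ are i.i.d. with law $\mu$.*

**Proof.** *Step 1: a family of laws.* Write points of the hard view as $w=(w',w'')$ and points of the other view as $o=(o',o'')$, with $w',o'\in\mathbb R^r$. Call a map *small* if its supremum norm and Lipschitz constant are at most $1/100$.

Both RKHSs embed continuously in $C^1$, and both approximate the coordinate functions in $C^1$. In the Gaussian case, use $e^{-|w|^2/2\omega^2}$ times a Taylor polynomial of $w_je^{|w|^2/2\omega^2}$. So we can fix maps $F_0,G_0$, with components in the respective RKHSs, such that $F_0(w)-w'$ and $G_0(o)-o'$ are small.

Let $u=(u_1,\dots,u_r)$ have i.i.d. components. Call $u$ *admissible* if $\sum_j\|u_j\|^2\le2rc_1$. This has probability at least $1/2$. Choose $c_1$ so that every admissible $u$ is small.

Let $\mu$ be the law of $W=(W',W'')$, where $W''$ is uniform on its cube and, independently,

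$$W'\sim(1-\eta)\,\mathrm{Unif}[-\tfrac14,\tfrac14]^r+\eta\,\mathrm{Unif}[-\tfrac34,\tfrac34]^r.$$

Independently draw $O''$ uniformly on its cube and $e$ uniformly on $[-\frac1{100},\frac1{100}]^r$. Put

$$\Theta=F_0(W)+u(W)+(\sigma_je_j)_{j\le r}.$$

For admissible $u$, the contraction principle gives a unique $O'\in[-1,1]^r$ with $G_0(O',O'')=\Theta$. Let $\rho_u$ be the joint law of the two views $W$ and $O=(O',O'')$.

The maps $F_0+u$ and $G_0$ have bounded RKHS norms, and their $j$th components differ by at most $\sigma_j$ on every pair. Their Jacobians in the first $r$ variables are within $1/50$ of the identity. This gives conditions 2 and 3 of Definition 1 and, by a change of variables, bounded marginal densities. Hence $\rho_u\in\mathcal P_0(\sigma,R_0)$ for a suitable $R_0$.

Let $J=[-\frac12,\frac12]^r$. For admissible $u$, we have $\Theta\in J$ with probability at least $1-\eta$. Moreover, for each $w''$, the image of $[-\frac34,\frac34]^r$ under $(F_0+u)(\cdot,w'')$ contains $[-0.51,0.51]^r$. So the density of $\Theta$ is at least $\eta':=2^{-r}\eta$ on $J$.

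*Step 2: the predictive law of a new pair.* Represent the other view by $(\Theta,O'')$. This is a known one-to-one change of coordinates. In these coordinates the experiment is defined for every $u$, and we extend the method arbitrarily outside its original domain. Let $\nu$ be the uniform law of $(\Theta,O'')$ on the product of $J$ and the cube of $O''$.

Let $\mathcal F$ be generated by the randomization of the method and by the training variables $W_i,O_i'',e_i,u(W_i)$. The score is $\mathcal F$-measurable. Given $\mathcal F$ and the test point $W$, the variables $u_j(W)$ are independent and normal with variance $v(W)$. A convolution has density at most the supremum of either factor. Hence, conditionally on $\mathcal F$, the law of the test pair restricted to

$$\mathcal G=\{v(W)\ge\delta^2,\ \Theta\in J\}$$

has a density with respect to $\mu\otimes\nu$ that is at most

$$\Xi=\prod_j\min\{50/\sigma_j,1/\delta\}\le51^r\prod_j(\sigma_j+\delta)^{-1}.$$

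*Step 3: the rank of the mate.* Let $\mu_Y$ be whichever of $\mu,\nu$ belongs to the database view, and put

$$\pi(x,y)=\mu_Y\{y':\mathsf s(x,y')\ge\mathsf s(x,y)\}.$$

For every $x$ and $t\in[0,1]$, we have $\mu_Y\{y:\pi(x,y)\le t\}\le t$. For admissible $u$, the database marginal dominates $\eta'\mu_Y$. Given such a $u$, $\mathcal F$ and the test pair, retrieval therefore succeeds with probability at most $(1-\eta'\pi(X,Y))^{N-1}$.

This bound depends only on $\mathcal F$ and the test pair, so Step 2 applies to it. We obtain

$$\mathbb P\{u\text{ admissible, success}\}\le\eta+\mathbb P\{v(W)<\delta^2\}+\Xi\int_0^1(1-\eta't)^{N-1}\,dt.$$

The integral is at most $1/(\eta'N)$. Since $u$ is admissible with probability at least $1/2$, some admissible $u$ satisfies the stated bound. ∎

**Proof of Theorem 2(b).** Take as hard view one whose smoothness $s$ and dimension $d$ satisfy $s/d=\beta$. Partition its cube into $n$ congruent cells, with $m/\eta\le n\le2^dm/\eta$. In each cell place a rescaled copy $\psi_i$ of one smooth bump, supported in the cell and equal to one on a fraction at least $1-\eta$ of it. Then $\|\psi_i\|^2\le C_\eta n^{2\beta-1}$.

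Put $u_1=an^{-\beta}\sum_i\gamma_i\psi_i$, with independent standard normal $\gamma_i$. For a small enough $a=a(\eta)>0$, we have $\mathbb E\|u_1\|^2\le c_1$.

If $W$ lies where a bump equals one, and its cell contains no $W_i$, then $v(W)=a^2n^{-2\beta}$. This fails with probability at most $C\eta$, where $C$ does not depend on $\eta$. Lemma 6 with $\delta=an^{-\beta}$ bounds the success probability by $C\eta+C_\eta N^*/N$. Rescaling $\eta$ finishes the proof. ∎

**Proof of Theorem 3(b).** Take a view of dimension $d=\max\{p,q\}$ as the hard view. Let $D$ be the least integer with $n=\binom{D+d}d>m$, so that $D\sim(d!\,m)^{1/d}$. Put

$$u_1=\sqrt{c_1/n}\sum_{|\alpha|\le D}\gamma_\alpha\varphi_\alpha,$$

with independent standard normal $\gamma_\alpha$.

Since $n>m$, there is a unit vector $(a_\alpha)$ such that $\sum a_\alpha\varphi_\alpha$ vanishes at $W_1,\dots,W_m$. Given these points, $\sum a_\alpha\gamma_\alpha$ is independent of the observed values of $u_1$. Hence

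$$v(w)\ge\frac{c_1}ne^{-|w|^2/\omega^2}P(w)^2,\qquad P(w)=\sum_{|\alpha|\le D}a_\alpha\sqrt{c_\alpha}\,w^\alpha.$$

By (4.4), some coefficient of $P$ has modulus at least $(nC^DD!)^{-1/2}$. By Lemma 4 and Markov's inequality, $|P(W)|\ge e^{-CD/\eta}\|P\|_*$ with probability at least $1-\eta$. Thus $\mathbb P\{v(W)<\delta^2\}\le\eta$ for a deterministic $\delta$ with

$$\log(1/\delta)=\tfrac12\log D!+O(D/\eta)=(1+o(1))L_m.$$

Lemma 6 bounds the success probability by $4\eta+C\eta^{-1}N^{-1}e^{I_m+o(L_m)}=4\eta+o(1)$, uniformly over methods. Since $\eta$ is arbitrary, the result follows. ∎

## 5. Conclusions

For views that share smooth variables, the searchable database size is determined by the noise levels and by the resolution that $m$ samples allow. Gradient descent on the linear system (2.1) attains this size for the Sobolev kernels of Theorem 2. It also attains the sharp exponent for Gaussian kernels when $p\ne q$. In the noiseless case, sample correlations equal to one are no obstacle: the maximizer of (1.1) selected from a random start is optimal in the same sense.

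Some restrictions remain. For Gaussian kernels with $p=q$, Theorems 1 and 3(b) apply, but we have not determined the sharp constant. The dimensions are fixed, and the constants may depend strongly on them. The lower bounds concern scores learned from the training pairs, and do not cover rules that also learn from the database. Finally, the results are statistical and assume exact arithmetic. The sums $\mathcal E_T$ can be evaluated in closed form from one eigendecomposition of $K_x+K_y$, but their numerical behaviour for very large $T$ has not been studied here.

## References

[1] S. Akaho, A kernel method for canonical correlation analysis, Int. Meeting of the Psychometric Society, 2001.

[2] F. Bach, M. Jordan, Kernel independent component analysis, J. Mach. Learn. Res. 3 (2002) 1–48.

[3] Y. Burda, H. Edwards, A. Storkey, O. Klimov, Exploration by random network distillation, ICLR, 2019.

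[4] J. Cai, H. Sun, Convergence rate of kernel canonical correlation analysis, Sci. China Math. 54 (2011) 2161–2170.

[5] J. Cai, Y. Tang, J. Wang, Kernel canonical correlation analysis via gradient descent, Neurocomputing 182 (2016) 322–331.

[6] J. Chen, I. Safro, Algebraic distance on graphs, SIAM J. Sci. Comput. 33 (2011) 3468–3490.

[7] D. Chu, L.-Z. Liao, M. Ng, X. Zhang, Sparse kernel canonical correlation analysis, IMECS, 2013.

[8] F. Dietrich, O. Yair, R. Mulayoff, R. Talmon, I. Kevrekidis, Spectral discovery of jointly smooth features for multimodal data, arXiv:2004.04386.

[9] D. Edmunds, H. Triebel, Function Spaces, Entropy Numbers, Differential Operators, Cambridge University Press, 1996.

[10] Z. Fan, H. Lian, Minimax convergence rates for kernel CCA, J. Multivariate Anal. 150 (2016) 183–190.

[11] Y. Fang et al., Scaling laws for dense retrieval, arXiv:2403.18684.

[12] K. Fukumizu, F. Bach, A. Gretton, Statistical consistency of kernel canonical correlation analysis, J. Mach. Learn. Res. 8 (2007) 361–383.

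[13] D. Hardoon, S. Szedmak, J. Shawe-Taylor, Canonical correlation analysis: an overview with application to learning methods, Neural Comput. 16 (2004) 2639–2664.

[14] H. Hotelling, Relations between two sets of variates, Biometrika 28 (1936) 321–377.

[15] T. Karvonen, Y. Suzuki, Approximation in Hilbert spaces of the Gaussian and related analytic kernels, arXiv:2209.12473.

[16] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[17] Y. Li, Z. Zhang, Y. Ying, D.-X. Zhou, Approximation in contrastive representation learning, arXiv:2610.15388.

[18] Q. Lyu, X. Fu, W. Wang, S. Lu, Understanding latent correlation-based multiview learning and self-supervision: an identifiability perspective, ICLR, 2022.

[19] K. Mahler, On some inequalities for polynomials in several variables, J. London Math. Soc. 37 (1962) 341–344.

[20] T. Michaeli, W. Wang, K. Livescu, Nonparametric canonical correlation analysis, ICML, 2016.

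[21] F. Narcowich, J. Ward, H. Wendland, Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting, Math. Comp. 74 (2005) 743–763.

[22] K. Oko, L. Lin, Y. Cai, S. Mei, A statistical theory of contrastive pre-training and multimodal generative AI, arXiv:2501.04641.

[23] C. Rieger, B. Zwicknagl, Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning, Adv. Comput. Math. 32 (2010) 103–129.

[24] B. Schölkopf, A. Smola, Learning with Kernels, MIT Press, 2002.

[25] N. Srinivas, A. Krause, S. Kakade, M. Seeger, Gaussian process optimization in the bandit setting: no regret and experimental design, ICML, 2010.

[26] I. Steinwart, D. Hush, C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, IEEE Trans. Inf. Theory 52 (2006) 4635–4643.

[27] I. Steinwart, A. Christmann, Support Vector Machines, Springer, 2008.

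[28] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[29] A. Vinokourov, J. Shawe-Taylor, N. Cristianini, Inferring a semantic representation of text via cross-language correlation analysis, NIPS, 2002.

[30] J. von Kügelgen et al., Self-supervised learning with data augmentations provably isolates content from style, NeurIPS, 2021.

[31] O. Weller, M. Boratko, I. Naim, J. Lee, On the theoretical limitations of embedding-based retrieval, arXiv:2508.21038.

[32] F. Willems, T. Kalker, J. Goseling, J.-P. Linnartz, On the capacity of a biometrical identification system, IEEE ISIT, 2003.

[33] Y. Yao, L. Rosasco, A. Caponnetto, On early stopping in gradient descent learning, Constr. Approx. 26 (2007) 289–315.
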